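# On-the-Fly Control Without Excitation: The Value of Structural Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the control of an unknown nonlinear system along a single trajectory. The side information states that the unknown part of the vector field is produced by a block diagram of bounded size, whose blocks are unknown functions with known smoothness bounds. Let $d$ be the largest ratio, over the blocks, of the number of variables that influence a block to its order of smoothness. We assume exact state measurements and one derivative sample per step, taken at an instant that the algorithm selects.

For every $\delta>0$, small $\varepsilon$, and derivative noise at most $\varepsilon^{1+\delta}$, a data-driven reachable tube has radius above $\varepsilon$ in at most $\varepsilon^{-d-\delta}$ steps of an infinite run, whatever controls are applied. An optimistic controller is more than $\varepsilon$ suboptimal for the per-step problem in at most that many steps. Neither result needs excitation or knowledge of the wiring.

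When all blocks are unknown, the exponent is optimal within a factor of two in the worst case over tasks. It is exactly optimal if a block attaining $d$ receives its variables directly or through blocks that are only known to be Lipschitz. In general, $\varepsilon^{-\delta}$ cannot be replaced by a power of $\log(1/\varepsilon)$. The results bound data, not computation.

## I. Introduction

Suppose that a vehicle is damaged during a mission and must finish it with whatever it learns along the way. It cannot restart, and the mission leaves no room for test maneuvers. Djeumou, Vinod, Goubault, Putot, and Topcu [1] proposed `DaTaReach` and `DaTaControl` for this situation. Their algorithms enclose the unknown vector field using data and side information, and bound the suboptimality of each decision by the width of the enclosure. Two questions remain. Does the width become small when nobody excites the system? By how much does side information speed this up?

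We answer both questions for structural side information. The enclosure can be wide only rarely at the points that the system visits, and the rate is set by the hardest single block of the dynamics. For example, take a manipulator with unknown smooth inertia and an unknown Lipschitz friction law in each joint. Every acceleration depends on every state. Nevertheless, the number of $\varepsilon$-suboptimal steps is at most $\varepsilon^{-1-o(1)}$ for any fixed number of joints.

The guarantees require two changes to the method of [1]. We keep the correlations between unknown terms that interval arithmetic discards, and we let the algorithm choose when to record its one sample in each step.

The difficulty is that a new state is usually far from all earlier states. Each block may have seen similar inputs before, but at different times, and only the combined output is measured. The blocks need not even be identifiable. Our main tool shows that, in any long sequence of sparse vectors, some vector is almost exactly a combination of its *predecessors* with small coefficients.

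**Related work.** The extensions [2], [3] of [1] treat noise, longer horizons, and more side information. Their suboptimality bounds remain in terms of widths, and they recommend excitation to reduce those widths. Vinod, Israel, and Topcu [4] prove worst-case optimal regret for one-step costs with a Lipschitz gradient. Their number of $\varepsilon$-suboptimal steps has exponent half the total dimension of context and control, which corresponds to one block of order two. Optimal rates for unstructured Lipschitz dynamics appear in [5]. Our enclosure is the standard one of set-membership identification [6].

The passage from widths to regret is due to Russo and Van Roy [7]. Theorem 2 bounds a uniform-norm version of their eluder dimension, and our lower bounds use the related notion of a star [8]. Structure is known to reduce dimension in regression with independent samples [9], [10]. Those results concern mean error and certify nothing at a state produced by feedback.

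Linear approximation alone does not give such a certificate. With $P$ features, approximation errors can be amplified by about $\sqrt P$ [11], [12], which destroys the rate. For incidence vectors of graphs, short cycles prevent this amplification [13]. Theorem 1 prevents it for arbitrary real vectors of bounded sparsity, in any prescribed order. We know of no published bound of this kind.

All proofs are in the Appendix.

## II. Preliminaries and Problem Statement

We write $[k]=\{1,\dots,k\}$ and $\|\cdot\|$ for the maximum norm, to which all Lipschitz constants refer. Constants $c,C>0$ may change from line to line. The state and control are scaled so that $z=(x,u)\in\mathcal Z=[-1,1]^{n+m}$. Vector fields are extended to $x\in\mathbb R^n$ by projecting $x$ onto the cube.

### A. Block Diagrams

**Definition 1 (Block diagram).** A diagram is a finite ordered list of blocks. Block $b$ has an integer *order* $\sigma_b\ge1$ and $a_b\ge1$ inputs. Each input is a coordinate of $z$ or the output of an earlier block. The last block gives the output of the diagram, and every other block feeds it, possibly indirectly.

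Given a *bound* $M\ge1$, block $b$ may compute any $\varphi_b:\mathbb R^{a_b}\to\mathbb R$ with $|\varphi_b(0)|\le M$ whose partial derivatives of orders $0,\dots,\sigma_b-1$ are $M$-Lipschitz.

Let $S_b$ be the set of coordinates that feed $b$, directly or indirectly. The *exponent* of the diagram is
$$d=\max_b\frac{|S_b|}{\sigma_b}.$$
Its *size* is the maximum of the number of blocks and all $a_b$ and $\sigma_b$.

Sums, products, and other smooth operations can be cut off outside the range of their inputs and assigned a large order. They therefore do not affect the exponent.

### B. Problem Statement

We consider $\dot x=F(x,u)$ with $F$ unknown.

**Side information 1 (Structure).** We are given a set $\mathcal F$ containing $F$ and a bounded vector field $F_{\rm kn}$. Every $F'\in\mathcal F$ is $L$-Lipschitz in $x$, where $L>0$. On $\mathcal Z$, every component of $F'-F_{\rm kn}$ is the output of a diagram with size at most $B$, bound $M$, and exponent at most $d$.

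The diagram may vary with $F'$, so the wiring need not be known. Further knowledge, such as monotonicity, only shrinks $\mathcal F$.

**Example 1 (Decoupling).** Let $F=f(x)+G(x)u$. Suppose each entry of $f$ and $G$ is a sum of boundedly many bounded Lipschitz functions of at most $d$ states. Then the exponent is at most $d$. The side information in [1] gives $d=1$ for the unicycle and $d=3$ for the quadrotor.

**Example 2 (Manipulator).** Let $\ddot q=H(q)^{-1}(u-C(q,\dot q)-\phi(\dot q))$. Here $H^{-1}$ and $C$ are unknown with known bounds on their derivatives up to order $n+m$, and each $\phi_j$ is a bounded Lipschitz function of $\dot q_j$. Then $d=1$.

Step $i$ has a fixed duration $\Delta t$, which need not be small. At its start, the controller measures the state. It receives a set $\mathbb V_i$ of piecewise-constant signals on $[0,\Delta t]$ and a cost $c_i(x(\cdot),v)$ that is $L_c$-Lipschitz in the path $x(\cdot)$. Both may depend on the past in any way.

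The controller applies some $v_i\in\mathbb V_i$. At one instant of its choice, it records the state and control $z_i$ and a measurement $y_i$ with $\|y_i-F(z_i)\|\le\nu$. Let $x^v$ be the true path during the step under signal $v$. The suboptimality is
$$R_i=c_i(x^{v_i},v_i)-\inf_{v\in\mathbb V_i}c_i(x^v,v).$$

**Problem 1 (Reachability).** Over-approximate $x^v$ by a tube, and bound the number of steps in which the tube of the applied signal has radius above $\varepsilon$.

**Problem 2 (Control).** Choose the $v_i$ so that few steps have $R_i>\varepsilon$, and determine how few are possible.

## III. Reachable Set Over-Approximation Without Excitation

### A. Width of the Data-Driven Differential Inclusion

Let $\mathcal F_i$ be the set of $F'\in\mathcal F$ with $\|F'(z_s)-y_s\|\le\nu$ for all $s<i$. Let $\underline F_i$ and $\overline F_i$ be its componentwise infimum and supremum. Both are $L$-Lipschitz in $x$, and
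$$\dot x\in[\underline F_i(x,u),\overline F_i(x,u)].$$
The width $w_i(z)=\|\overline F_i(z)-\underline F_i(z)\|$ is $2L$-Lipschitz in $x$.

We first replace the nonlinear diagram by a sparse linear model.

**Definition 2 (Sparse class).** A *$(K,P)$-space* consists of the functions
$$z\mapsto\sum_{l=1}^K\omega_l(z)\,\theta_{l,\pi_l(z)},$$
where $\omega_l:\mathcal Z\to[-1,1]$ and $\pi_l:\mathcal Z\to[P]$ are fixed and the coefficients $\theta$ vary. A class $\mathcal H$ is *$d$-sparse* if, for each $\delta>0$, there is $K$ with the following property. For every $\eta\in(0,1]$, some $(K,P)$-space with $P\le K\eta^{-d-\delta}$ approximates every $h\in\mathcal H$ uniformly within $\eta$, using coefficients bounded by $K$.

**Lemma 1 (Sparse approximation).** *The differences of outputs of diagrams with size at most $B$, bound $M$, and exponent at most $d$ form a $d$-sparse class.*

Next, we show that sparse models can be extrapolated from the past with almost no amplification of errors.

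**Theorem 1 (Causal interpolation).** *For all $K\ge1$, $\beta\in(0,1)$, and $A>0$, there is $T_0$ with the following property. Let $T\ge T_0$ and $P\le T^{1-\beta}$, and let $a_1,\dots,a_T\in[-1,1]^P$ each have at most $K$ nonzero entries. Then there are $t\in[T]$ and real numbers $\lambda_s$ such that*
$$\sum_{s<t}|\lambda_s|\le T^\beta,\qquad \Big\|a_t-\sum_{s<t}\lambda_sa_s\Big\|_1\le T^{-A}.$$

The proof eliminates the $K$ entries cyclically. Each elimination leaves a residual that is more spread out than the previous one. Eventually the residual is nearly of low rank, and one more regression removes it.

Combining Lemma 1 with Theorem 1 gives the central estimate.

**Theorem 2 (Width bound).** *Assume Side information 1. For every $\delta>0$, there is $\varepsilon_0>0$, depending only on $\delta,d,n,m,B,M$, with the following property. If $\varepsilon\le\varepsilon_0$ and $\nu\le\varepsilon^{1+\delta}$, then every data sequence satisfies*
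$$\#\{i:w_i(z_i)>\varepsilon\}\le\varepsilon^{-d-\delta}.$$

**Remark 1.** The theorem does not say that $F$ is identified. If the control is always zero, nothing is learned about $G$, as observed in [1]. The width is controlled only at the points that are used.

### B. Reachable Tubes and the Sampling Instant

Let $\hat x^v$ be the path of the midpoint field $(\underline F_i+\overline F_i)/2$ from the current state. Define
$$W_i(v)=\sup_{0\le t\le\Delta t}e^{-3Lt}w_i(\hat x^v(t),v(t)),\qquad r_i(v)=\frac{\Gamma}{4}W_i(v),$$
where $\Gamma=(e^{3L\Delta t}-e^{L\Delta t})/L$. We record the sample at any instant $t^*$ with
$$e^{-3Lt^*}w_i(\hat x^{v_i}(t^*),v_i(t^*))\ge\tfrac34W_i(v_i).\tag{1}$$
This instant can be determined before the step begins.

**Theorem 3 (Reachable tube).** *Under any signal $v$, the path of every $F'\in\mathcal F_i$ stays within $r_i(v)$ of $\hat x^v$ during step $i$. If the sample satisfies (1), then $r_i(v_i)\le\Gamma w_i(z_i)$.*

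Thus a wide tube always produces a sample of the kind that Theorem 2 shows to be rare.

## IV. Control Synthesis Without Excitation

Algorithm 1 minimizes a lower bound on the cost, in the spirit of the optimistic relaxation in [1].

> **Algorithm 1:** Optimistic control at step $i$.
>
> **Input:** Past data, $\mathcal F$, the current state, $\mathbb V_i$, and $c_i$.
>
> 1. Form $\underline F_i$ and $\overline F_i$.
> 2. Choose $v_i\in\mathbb V_i$ minimizing $c_i(\hat x^v,v)-L_cr_i(v)$.
> 3. Apply $v_i$ and record $(z_i,y_i)$ at an instant satisfying (1).

We assume that the minimum is attained. Otherwise, the optimization tolerance is added to $R_i$.

**Theorem 4 (Finitely many suboptimal steps).** *Assume Side information 1. For every $\delta>0$, there is $\varepsilon_0>0$, depending only on $\delta,d,n,m,B,M,L,L_c,\Delta t$, such that the following hold whenever $\varepsilon\le\varepsilon_0$ and $\nu\le\varepsilon^{1+\delta}$.*

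1. *For any controller that samples according to (1), at most $\varepsilon^{-d-\delta}$ steps have $r_i(v_i)>\varepsilon$.*
2. *Algorithm 1 satisfies $R_i\le2L_cr_i(v_i)$ at every step, and at most $\varepsilon^{-d-\delta}$ steps have $R_i>\varepsilon$.*

**Corollary 1 (Regret).** *If $\nu=0$, Algorithm 1 gives $R_i\to0$. For $d\ge1$ and every $\delta>0$, it gives $\sum_{i\le N}R_i=O(N^{1-1/d+\delta})$. For $d<1$, the sum is bounded in $N$.*

**Remark 2 (Sampling on a grid).** Suppose that sampling and switching occur only on a grid of spacing $\tau$. Use the last grid instant not after $t^*$. This changes $w_i(z_i)$ by at most $2L\tau\sup\|F\|$, so Theorem 4 persists for $\varepsilon$ above a constant multiple of $\tau$.

**Remark 3 (Computation).** In Example 1 with known dependency sets, each component of $\overline F_i(z)$ is the value of a linear program. Its variables are the values of the unknown terms at $z$ and at the data points, and the Lipschitz extension theorem makes it exact. General diagrams and line 2 of Algorithm 1 can lead to nonconvex problems. We make no real-time claim, and our proof gives no explicit $\varepsilon_0$.

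## V. Comparison with Other Approaches

### A. Interval Enclosures

The optimistic version of `DaTaControl` has no guarantee like Theorem 4. Take $\dot x=f+Gu$ with constants $f=-1/2$ and $G=1/2$. Let $u\in[0,1]$, $x(0)=0$, and $\Delta t\le1/2$, and let the cost be the next state. Supply the Lipschitz bounds zero, the bounds $f,G\in[-1,1]$, and initial data with $u=1$.

The data say that $f+G=0$, which contracts neither interval. The lower end of the predicted next state is $-(1+u)\Delta t$, so the algorithm selects $u=1$ again. The state never moves, and the suboptimality is $\Delta t/2$ at every step.

### B. Limits for All Controllers

Let $\mathcal H$ be a class of functions on $[-1,1]^p$, and consider
$$\dot\xi=u',\qquad\dot\chi=(h(\xi)-2\varepsilon)u,\qquad\chi(0)=0,\tag{2}$$
with $h\in\mathcal H$ unknown and $\Delta t=4$. The mission prescribes a cyclic list of waypoints.

During $[0,2)$, the input $u'$ moves $\xi$ to the next waypoint while $u=0$. Afterwards $u'=0$, with $u=a$ on $[2,3)$ and $u=-a$ on $[3,4]$. The controller chooses $a\in\{0,1\}$, and the cost is $-\chi(3)$. For each class below, (2) satisfies Side information 1 with exponent $d$.

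**Theorem 5 (Lower bounds).** *In each case below there is $c>0$ such that, for all small $\varepsilon$, the waypoints can be chosen with the following property. Every controller, even a randomized one that observes the whole trajectory without noise, has in expectation at least $T$ steps with $R_i>\varepsilon$ for some $h\in\mathcal H$.*

1. *$T=c\varepsilon^{-d}$, if $\mathcal H$ consists of all outputs of a diagram with exponent $d$, and some block $b$ attaining $d$ receives each coordinate in $S_b$ directly or along a path of blocks of order one.*
2. *$T=c\varepsilon^{-d/2}$, if $\mathcal H$ consists of all outputs of any diagram with exponent $d$.*
3. *$T=\varepsilon^{-d}\exp\big(c\sqrt{\log(1/\varepsilon)}\big)$, if $\mathcal H$ consists of the sums of three $1$-Lipschitz functions, bounded by one, of three disjoint groups of $d$ coordinates.*

Part 1 separates control from regression. For a binary tree of Lipschitz blocks on $p$ states, regression has the rate of a function of two variables [10], whereas the control exponent is $p$. Part 3 shows that Theorem 4 cannot hold with only a polylogarithmic loss.

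## VI. Conclusion

Structural side information controls the rate of on-the-fly reachability and control even when the system is never excited. With one well-timed derivative sample per step, the hardest block bounds the exponent, and smooth interconnections do not increase it. Three questions remain open: the exact subpolynomial factor, the exact exponent outside the condition of Theorem 5.1, and a real-time implementation.

## Appendix

Auxiliary notation is local to each proof.

### Proof of Lemma 1

Consider a $(K,P)$-space and a $(K',P')$-space. Sums of their elements lie in a $(K+K',\max(P,P'))$-space, and products lie in a $(KK',PP')$-space. Using a separate $(K,P)$-space on each of $N$ pieces of a partition gives a $(K,NP)$-space.

In particular, $d$-sparsity is preserved by sums and bounded scalar multiples. A $d$-sparse class is uniformly bounded. In Definition 2 it suffices to achieve error $C\eta$, since we may replace $\eta$ by $\eta/C$.

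*Products.* We use the truncation of sparse grids [14]. Let $h,h'$ belong to $d$-sparse classes, and fix $\delta>0$ and an integer $J$. For $0\le i\le J$, let $h_i$ approximate $h$ within $\eta^{i/J}$. Put $g_0=h_0$ and $g_i=h_i-h_{i-1}$, and define $g_i'$ likewise. Then $|g_i|,|g_i'|\le C\eta^{(i-1)/J}$, so
$$hh'=\sum_{i+j\le J+1}g_ig_j'+O(\eta).$$
The sum lies in a $(C,P)$-space with $P\le C\eta^{-(d+\delta)(1+1/J)}$ and has bounded coefficients. Since $\delta$ and $J$ are arbitrary, products of $d$-sparse classes are $d$-sparse.

*Blocks.* Fix a diagram and proceed by induction along its blocks. A coordinate of $z$ lies in a $(1,1)$-space. Let the next block have order $\sigma$, coordinate set $S$, and output $h(z)=\varphi(y(z))$. Its input vector $y$ is bounded and $C$-Lipschitz. By induction and the product rule, the polynomials in $y$ of degree less than $\sigma$ with bounded coefficients form a $d$-sparse class $\mathcal Q$, as the earlier blocks vary.

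The admissible inputs are invariant under rescaling. For $z_0\in\mathcal Z$ and $r\le1$, the function
$$\tilde y(\zeta)=\big(y(z_0+r\zeta)-y(z_0)\big)/r$$
is again an admissible input vector. To see this, replace each earlier $\varphi_b$ by $(\varphi_b(p_b+r\,\cdot)-\varphi_b(p_b))/r$, where $p_b$ is its input at $z_0$.

Fix $\delta$ and $J$. After decreasing $\eta$ by a bounded factor, assume that $\eta=2^{-qJ\sigma}$ for an integer $q\ge0$. Put $r_i=2^{-qi}$ for $0\le i\le J$, and $r_{-1}=1$. Partition $[-1,1]^S$ into $r_i^{-|S|}$ dyadic cubes of radius $r_i$.

On the cube with center $z_0$, let $h_i(z)$ be the Taylor polynomial of $\varphi$ of degree $\sigma-1$ at $y(z_0)$, evaluated at $y(z)$. With $h_{-1}=0$,
$$h=\sum_{i=0}^J(h_i-h_{i-1})+O(\eta).$$
On a cube of level $i$, the difference $h_i-h_{i-1}$ is a polynomial in $y(z)$. By Taylor's theorem, this polynomial is $O(r_{i-1}^\sigma)$ on the ball of radius $r_i$ about $y(z_0)$. In the variable $\zeta=(z_S-z_0)/r_i$, the difference is therefore $r_{i-1}^\sigma$ times an element of $\mathcal Q$.

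Approximate this element within $\eta/r_{i-1}^\sigma$ on each cube. The resulting error is $\eta$. Because $|S|\le\sigma d$, joining the cubes gives a $(C,P)$-space with
$$P\le Cr_i^{-\sigma d}\big(r_{i-1}^\sigma/\eta\big)^{d+\delta}\le C\eta^{-d-\delta-d/J}.$$
Summing the $J+1$ levels completes the induction.

There are finitely many diagrams of size at most $B$, and each can output zero. Closure under sums and negation finishes the proof. ∎

### Proof of Theorem 1

The proof adapts expander decomposition [15], Nash's iteration [16], and outlier removal [17]. The elimination scheme draws on backfitting [18] and on the connected-kernel method of scattering theory [19].

Suppose that the theorem fails for some $K,\beta,A$, and take a sequence of counterexamples with $T\to\infty$. All objects below are indexed by this sequence. A quantity is *tame* if it is at most $T^{o(1)}$. It is *negligible* if it is $O(T^{-A'})$ for every $A'$.

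Write $a_t=\sum_{l=1}^K\omega_l(t)e_{\pi_l(t)}$ with $|\omega_l|\le1$. Let $\mathcal P_l^0$ be the partition of $[T]$ by the value of $\pi_l$. Set $\gamma=\beta/(K2^{K+4})$.

**Lemma 2 (Expanding partitions).** *For large $T$, there are partitions $\mathcal P_I$ of $[T]$, indexed by the nonempty sets $I\subseteq[K]$, with the following properties. Write $\mathcal P_l=\mathcal P_{\{l\}}$, and let $N_l(S)$ be the union of the cells of $\mathcal P_l$ that meet $S$.*

1. *$\mathcal P_l$ refines $\mathcal P_l^0$, and $\mathcal P_J$ refines $\mathcal P_I$ whenever $J\subseteq I$.*
2. *For every $S\subseteq Q\in\mathcal P_I$,*
$$e\max_{l\in I}|N_l(S)|\ge|S|^{1-\gamma}|Q|^\gamma.\tag{3}$$
3. *At least $T/2$ indices are* regular, *meaning that their cell in every $\mathcal P_l$ has size at least $T^{\beta/2}$.*

*Proof.* Start with $\mathcal P_l=\mathcal P_l^0$, and with the one-cell partition for $|I|\ge2$. Whenever $(I,Q,S)$ violates (3), split by $S$ every cell of every $\mathcal P_J$ with $J\subseteq I$. This preserves property 1. A violating $S$ is a nonempty proper subset of $Q$, so the process terminates, and then property 2 holds.

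Define $\mathcal E(\mathcal P)=\sum_{Q\in\mathcal P}|Q|\log|Q|\in[0,T\log T]$. Splitting $s$ points from a cell of size $k$ lowers $\mathcal E$ by an amount between $s\log(k/s)$ and $s\log(ek/s)$. One step therefore lowers $\mathcal E(\mathcal P_I)$ by at least $|S|\log(|Q|/|S|)$. By Jensen's inequality, it lowers $\mathcal E(\mathcal P_l)$, for $l\in I$, by at most
$$|S|\log\frac{e|N_l(S)|}{|S|}\le\gamma|S|\log\frac{|Q|}{|S|}.$$
Hence the total decrease of $\mathcal E(\mathcal P_l)$ is at most $\gamma2^KT\log T$.

This decrease equals the sum, over all indices, of the logarithm of the factor by which their cell shrinks. So at most $T/(4K)$ indices have their $l$-cell shrink by more than $T^{\beta/4}$. At most $T^{1-\beta/4}$ indices start in an $l$-cell smaller than $T^{3\beta/4}$. Summing over $l$ proves property 3. ∎

Let $E_I$ be the matrix that averages over the cells of $\mathcal P_I$, and write $E_l=E_{\{l\}}$. For a word $w=l_1\cdots l_k$, put $E_w=E_{l_1}\cdots E_{l_k}$. These matrices are doubly stochastic.

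**Lemma 3 (Mixing).** *There are $c\in(0,1)$ and $C$, depending only on $K$ and $\gamma$, such that every word $w$ with letter set exactly $I$ satisfies*
$$\|E_wf\|_2\le C\|f\|_2^{1-c}\|E_If\|_2^c\qquad(f\ge0).\tag{4}$$
*If $w$ is a concatenation of $j$ such words, the block of $E_w$ on each $Q\in\mathcal P_I$ has Frobenius norm at most $CT^{(1-c)^j/2}$.*

*Proof.* Let $I=J\cup\{l\}$ with $J\ne\emptyset$, and let $\mu$ be the uniform probability on $Q\in\mathcal P_I$. Suppose $U\subseteq Q$ is a union of $\mathcal P_l$-cells and $V\subseteq Q$ is a union of $\mathcal P_J$-cells. Applying (3) to $U\cap V$ gives
$$\mu(U\cap V)^{1-\gamma}\le e\max(\mu(U),\mu(V)).$$
Multiplying by $\mu(U\cap V)\le\min(\mu(U),\mu(V))$ gives $\mu(U\cap V)^p\le e\mu(U)\mu(V)$, where $p=2-\gamma$.

Let $\phi\ge0$ be constant on $\mathcal P_l$-cells. Put $\psi=E_J\phi$ and $r=2-\gamma/2>p$. Integrating over level sets and using Markov's inequality,
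$$\int\phi\psi\,d\mu\le C\int_0^\infty\mu(\phi>s)^{1/p}ds\int_0^\infty\mu(\psi>s)^{1/p}ds\le C\|\phi\|_{L^r(\mu)}\|\psi\|_{L^r(\mu)}.$$
The left side equals $\|\psi\|_{L^2(\mu)}^2$. With $c_0=2/r-1>0$, interpolation gives
$$\|\psi\|_{L^2(\mu)}\le C\|\phi\|_{L^2(\mu)}^{1-c_0}\|\phi\|_{L^1(\mu)}^{c_0}.$$
Since $\|\phi\|_{L^1(\mu)}=\|E_I\phi\|_{L^2(\mu)}$, Hölder's inequality over the cells $Q$ yields
$$\|E_J\phi\|_2\le C\|\phi\|_2^{1-c_0}\|E_I\phi\|_2^{c_0}.\tag{5}$$

We prove (4) by induction on $|I|$. The case $|I|=1$ is immediate. Otherwise, let $lw'$ be the shortest suffix of $w$ containing all letters of $I$. Then $w'$ has letter set $J=I\setminus\{l\}$. Put $\phi=E_lE_{w'}f$, so that $\|E_wf\|_2\le\|\phi\|_2\le\|f\|_2$ and $E_I\phi=E_If$. The induction hypothesis for the reversal of $w'$, followed by (5), gives
$$\|\phi\|_2^2=\langle E_{w'}^{\mathsf T}\phi,f\rangle\le C\|f\|_2\|\phi\|_2^{1-c}\|E_J\phi\|_2^c\le C\|f\|_2^{2-cc_0}\|E_If\|_2^{cc_0}.$$
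This proves (4) with exponent $cc_0/2$. The smallest of the finitely many exponents works for all $I$.

Finally, let $f$ be a coordinate vector supported in $Q$. The ratio $\varrho=\|f\|_2/\|E_If\|_2$ equals $|Q|^{1/2}$. Each of the $j$ factors preserves $E_If$ and replaces $\varrho$ by at most $C\varrho^{1-c}$. Thus every column of the block has norm at most $CT^{(1-c)^j/2}|Q|^{-1/2}$, which gives the Frobenius bound. ∎

We need three definitions.

- An *$l$-bundle* is a subspace $\bigoplus_{Q\in\mathcal P_l}V_Q$, where $V_Q\subseteq\mathbb R^Q$ and $\max_Q\dim V_Q$ is tame.
- A matrix $X$ is *$I$-dominated* if $|X|\le\sum_wp_wE_w$ entrywise. The sum is over finitely many words with letters in $I$, possibly empty, and the weights $p_w\ge0$ have a tame sum.
- An *$I$-filter* is a matrix $\Phi=D-\sum_{l\in I}X_l$. Here $D$ is diagonal with entries in $\{0,1\}$ and vanishes at only $o(T)$ regular indices. Each $X_l$ is strictly lower triangular, has its range in an $l$-bundle, and is $I$-dominated by words that all contain $l$.

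An $I$-dominated matrix is block diagonal for $\mathcal P_I$. Its operator norm and absolute row sums are tame. A $J$-filter is an $I$-filter for $J\subseteq I$. The product of two $I$-filters is an $I$-filter, because
$$\Phi'\Phi=D'D-\sum_l(D'X_l+X_l'\Phi).$$
We say that $\Phi$ *removes* a subspace if its Euclidean operator norm on that subspace is negligible.

**Lemma 4 (Elimination).** *For any $l$-bundles $V_l$, $l\in I$, some $I$-filter removes all of them.*

*Proof.* We use induction on $|I|$.

*One bundle.* Let $\rho\ge1$ be a tame bound on the dimensions. Put
$$\eta=T^{-\log T},\qquad\Lambda=\log(1+\eta^{-2}),\qquad k=\lceil\rho\Lambda\log T\rceil.$$
Then $k$ is tame. On cells smaller than $T^{\beta/2}$, set $D=X=0$. Divide every other cell $Q$, in time order, into $k$ runs of size at most $2|Q|/k$.

Let $\alpha_t$ be the vector of values at $t$ of an orthonormal basis of $V_Q$, and set
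$$G(S)=\eta^2\mathrm{Id}+\sum_{t\in S}\alpha_t\alpha_t^{\mathsf T}.$$
All values of $\log\det G(S)$ lie in an interval of length $\rho\Lambda$.

Within each run, repeatedly delete any $t$ with $\alpha_t^{\mathsf T}G(S)^{-1}\alpha_t>\kappa:=k^2/|Q|$, where $S$ is what remains of that run. Each deletion lowers $\log\det G(S)$ by at least $\kappa$. At most $\rho\Lambda|Q|/k$ points are therefore deleted from $Q$.

Let $S_1,\dots,S_k$ be the remaining sets, and put $G_i=G(S_1\cup\dots\cup S_{i-1})$. Call run $i$ stable if $\det G_{i+1}\le2\det G_i$. This implies $G_{i+1}\preceq2G_i$. At most $2\rho\Lambda$ runs are unstable.

For $t\in S_i$ with $i$ stable, set $D_{tt}=1$ and
$$X_{ts}=\alpha_t^{\mathsf T}G_i^{-1}\alpha_s\qquad(s\in S_1\cup\dots\cup S_{i-1}).$$
All other entries are zero. Then $D$ vanishes on at most $5|Q|/\log T$ points of $Q$, and $X$ has rank at most $k\rho$ on $Q$. Moreover,
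$$\alpha_t^{\mathsf T}G_i^{-1}\alpha_t\le2\min(\kappa,1),\qquad\alpha_s^{\mathsf T}G_i^{-1}\alpha_s\le\kappa.$$
By Cauchy–Schwarz, $|X|\le2k^2E_l$, so $D-X$ is a filter. For $h(t)=\alpha_t^{\mathsf T}\theta$, every nonzero row satisfies
$$|((D-X)h)(t)|=\eta^2|\alpha_t^{\mathsf T}G_i^{-1}\theta|\le\sqrt2\,\eta\|\theta\|_2.$$
Hence the filter removes the bundle.

*Several bundles.* Let $l_1,l_2,\dots$ run cyclically through $I$. By induction, choose an $(I\setminus\{l_1\})$-filter $\Phi_1$ that removes every $V_l$ with $l\ne l_1$. Put $U_1=V_{l_1}$.

Suppose we have an $l_a$-bundle $U_a$ and a filter $\Phi_a=D_a-\sum_{l\in I\setminus\{l_a\}}X_{a,l}$. Put $Y_a=X_{a,l_{a+1}}$, and let $U_{a+1}$ be an $l_{a+1}$-bundle containing its range. By induction, choose an $(I\setminus\{l_{a+1}\})$-filter $\Phi_{a+1}$ that removes $D_aU_a$ and the ranges of the $X_{a,l}$ with $l\notin\{l_a,l_{a+1}\}$.

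On $U_a$, the matrix $\Phi_{a+1}\Phi_a$ then equals $-\Phi_{a+1}Y_a$ up to a negligible error. Consequently, for each fixed $a$,
$$\Phi_{a+1}\cdots\Phi_1=(-1)^a\Phi_{a+1}Y_a\cdots Y_1+\text{negligible}\quad\text{on }U_1.\tag{6}$$
The product on the left also removes the other $V_l$.

Fix an integer $q\ge1$. Choose $j$ with $(1-c)^j\le1/q$, and take $a=q^2j|I|$. Divide $Y_a\cdots Y_1$ into $q^2$ groups of $j|I|$ consecutive factors. Any $|I|$ consecutive factors are dominated by words with letter set exactly $I$. By Lemma 3, for large $T$, each group has Frobenius norm at most $T^{1/q}$ on each $Q\in\mathcal P_I$.

On each $Q$, a singular value decomposition writes a group as a matrix of rank at most $T^{4/q}$ plus a matrix of norm at most $T^{-1/q}$. The product of the small parts has norm at most $T^{-q}$. By telescoping, it differs from the full product by a matrix of rank at most $q^2T^{4/q}$.

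Write $\Psi_q=\Phi_{a+1}\cdots\Phi_1$. Since $\Phi_{a+1}$ is block diagonal for $\mathcal P_I$, the following hold for fixed $q$ and all large $T$:

- By (6), $\Psi_q$ maps unit vectors of $U_1$ to within $T^{1-q}$ of a space $W=\bigoplus_{Q\in\mathcal P_I}W_Q$ with $\dim W_Q\le T^{5/q}$.
- $\Psi_q$ has norm at most $T^{-q}$ on the other $V_l$.
- The bundle dimensions and weight sums of $\Psi_q$ are at most $T^{1/q}$.
- The diagonal of $\Psi_q$ vanishes at no more than $T/q$ regular indices.

Let $q=q(T)$ tend to infinity slowly enough that all four statements hold. Then $\Psi=\Psi_{q(T)}$ is an $I$-filter. Since $\mathcal P_{l_1}$ refines $\mathcal P_I$, the space $W$ lies in an $l_1$-bundle. The one-bundle case gives a filter $\Phi'$ that removes $W$. Then $\Phi'\Psi$ removes every $V_l$. ∎

To finish the proof of Theorem 1, apply Lemma 4 with $I=[K]$ and $V_l=\bigoplus_{Q\in\mathcal P_l}\operatorname{span}(\omega_l|_Q)$. Choose a regular $t$ with $D_{tt}=1$, and put $\lambda_s=\sum_l(X_l)_{ts}$. These coefficients vanish for $s\ge t$, and $\sum_s|\lambda_s|$ is tame.

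For $\|\theta\|\le1$, the vector $h_l(s)=\omega_l(s)\theta_{\pi_l(s)}$ lies in $V_l$ and has Euclidean norm at most $\sqrt T$. Therefore
$$\Big\langle a_t-\sum_{s<t}\lambda_sa_s,\theta\Big\rangle=\sum_l(\Phi h_l)(t)$$
is negligible, uniformly in $\theta$. For large $T$, this contradicts the choice of the counterexamples. ∎

### Proof of Theorem 2

Suppose the bound fails. Then some component $j$ has width above $\varepsilon$ at $T=\lceil\varepsilon^{-d-\delta}/n\rceil$ samples. Relabel them $z_1,\dots,z_T$ in time order.

Choose $\delta'\in(0,\delta]$ with $(1+\delta')(d+\delta')\le d+\delta/2$, and put $\eta=\varepsilon^{1+\delta'}\ge\nu$. By Lemma 1, there is a $(K,P)$-space with $P\le K\varepsilon^{-d-\delta/2}$ that approximates within $\eta$ every difference $h=F'_j-F''_j$, where $F',F''\in\mathcal F$. Thus there are $K$-sparse vectors $a_s\in[-1,1]^{KP}$, independent of $h$, such that
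$$|h(z_s)-\langle a_s,\theta\rangle|\le\eta\quad(s\in[T])$$
for some $\theta$ with $\|\theta\|\le K$.

Choose $\beta>0$ with $\beta(d+\delta)<\min(\delta/2,\delta')$, and let $A=2/(d+\delta)$. For small $\varepsilon$, we have $KP\le T^{1-\beta}$, so Theorem 1 supplies $t$ and $\lambda$.

If $F'$ and $F''$ are consistent with all data preceding $z_t$, then $|h(z_s)|\le2\eta$ for $s<t$. Hence
$$|h(z_t)|\le\eta+3\eta T^\beta+KT^{-A}=o(\varepsilon).$$
For small $\varepsilon$, the width of component $j$ at $z_t$ is at most $\varepsilon$, a contradiction. ∎

### Proof of Theorem 3

Write $W=W_i(v)$, and let $E(t)$ be the distance between $\hat x^v(t)$ and the path of $F'\in\mathcal F_i$. The midpoint field differs from $F'$ by at most $w_i/2$. Therefore
$$E(t)\le\int_0^t\Big(LE(s)+\tfrac12We^{3Ls}\Big)ds.$$
Grönwall's inequality gives $E(t)\le W(e^{3Lt}-e^{Lt})/(4L)\le r_i(v)$.

Apply this estimate to $F$ and $v_i$ at $t^*$. Since $w_i$ is $2L$-Lipschitz in $x$,
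$$w_i(z_i)\ge\tfrac34We^{3Lt^*}-2LE(t^*)\ge\tfrac14W.$$
Multiplying by $\Gamma$ proves the second claim. ∎

### Proof of Theorem 4 and Corollary 1

For every $v\in\mathbb V_i$, Theorem 3 and the choice of $v_i$ give
$$\begin{aligned}
c_i(x^{v_i},v_i)&\le c_i(\hat x^{v_i},v_i)+L_cr_i(v_i)\\
&\le c_i(\hat x^v,v)-L_cr_i(v)+2L_cr_i(v_i)\\
&\le c_i(x^v,v)+2L_cr_i(v_i).
\end{aligned}$$
Thus $R_i\le2L_cr_i(v_i)$. By Theorem 3, every step counted in either part of Theorem 4 has $w_i(z_i)>\varepsilon/C$. Apply Theorem 2 with $\delta/2$ and $\varepsilon/C$. For small $\varepsilon$, its noise condition holds and $(\varepsilon/C)^{-d-\delta/2}\le\varepsilon^{-d-\delta}$.

The widths, and hence the $R_i$, are uniformly bounded. If $\nu=0$, the count holds for all small $\varepsilon$. So $R_i\to0$, and the $k$th largest $R_i$ is at most $Ck^{-1/(d+\delta)}$. Summing over $k$, with $\delta$ small enough, proves the corollary. ∎

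### Proof of Theorem 5

Each class contains zero. Suppose we can find points $\xi_1,\dots,\xi_T$ and functions $h_1,\dots,h_T\in\mathcal H$ with
$$h_t(\xi_t)=4\varepsilon,\qquad h_t(\xi_s)=0\quad(s\ne t).\tag{7}$$
Use these points as waypoints. Under $h=0$, each choice $a=1$ has suboptimality $2\varepsilon$. If the expected number of these choices is below $T$, then for some $t$ the controller never chooses $a=1$ at $\xi_t$ with positive probability.

On that event, the observations under $0$ and $h_t$ coincide. Under $h_t$, the controller then has suboptimality $2\varepsilon$ at infinitely many visits to $\xi_t$. It therefore suffices to construct (7).

*Part 1.* Let $b$ be the given block. Take a grid of spacing $r$ in the coordinates $S_b$, with all other coordinates zero, and fix a grid point $\xi_t$. Define the deviation of a coordinate input as its difference from its value at $\xi_t$. Define the deviation of a block input as its value.

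Among the blocks that feed $b$, let those of order one output the largest absolute deviation of their inputs. Let the others output zero. Let $b$ output
$$c\,r^{\sigma_b}\prod_{\text{inputs}}\psi(\text{deviation}/r),$$
where $\psi$ is smooth, supported in $(-1,1)$, and satisfies $\psi(0)=1$. This is admissible for a small constant $c$ and all $r\le1$. Copy this value along one path to the last block, and set the remaining blocks to zero.

All deviations at the inputs of $b$ vanish at $\xi_t$. At any other grid point, one of them has magnitude at least $r$. Choosing $cr^{\sigma_b}=4\varepsilon$ gives (7) with $T\ge c'\varepsilon^{-d}$.

*Part 2.* Take any $b$ attaining $d$. Let each block that feeds $b$ average the following nonnegative quantities: $1-\cos(\text{deviation})$ for coordinate inputs, and the input itself for block inputs. These functions are admissible for every order.

On a grid of spacing $r'\le1$, every point other than $\xi_t$ gives some input of $b$ a deviation of magnitude at least $c'(r')^2$. Repeat Part 1 with $r'=\sqrt{r/c'}$.

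*Part 3.* Put $\ell=35\varepsilon$ and $N=\lfloor1/\ell\rfloor^d$. Let $R$ be the largest integer for which $\Delta=2^R$ satisfies $(3\Delta)^{2R+4}\le N$. Then $R\ge c\sqrt{\log N}$.

We use the deletion method [20]. Choose $N\Delta$ independent uniform triples from three parts of $N$ vertices each. The expected number of Berge cycles of length $k\ge2$ is at most $(3\Delta)^k$. A triple meets more than $12\Delta$ others with probability at most $1/4$.

Delete all such triples, and one triple from each cycle of length at most $2R+2$. For some outcome, $T\ge N\Delta/2$ edges remain. They have maximum degree at most $13\Delta$ and no cycle of length at most $2R+2$.

Fix an edge $t$. We build a geometrically decaying solution on its tree-like neighborhood, a device also used in [21]. Give the value $(-1/2)^j$ to vertices at distance $j\le R$ from $t$, and zero to all other vertices.

Every other edge whose smallest distance is $j\le R$ has one vertex at distance $j$ and two at distance $j+1$. Otherwise there would be a forbidden cycle. The values therefore sum to $3$ on $t$, and to at most $1/\Delta$ in magnitude on every other edge.

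Represent the vertices of each part by cubes of side $\ell$ in $[-1,1]^d$, at mutual distance at least $\ell$. Within each cube, give the incident edges distinct points at mutual distance at least $\ell/(13\Delta)$. This assigns a point $\xi_s=(\xi_s^1,\xi_s^2,\xi_s^3)$ to each edge $s$.

Let $g_l(\xi_s^l)$ be $4\varepsilon/3$ times the value of the corresponding vertex. For each $s\ne t$, adjust $g_1(\xi_s^1)$ by at most $4\varepsilon/(3\Delta)$ so that the three values sum to zero. On these finite sets, each $g_l$ has Lipschitz constant at most $35\varepsilon/\ell=1$. Extend each to a $1$-Lipschitz function and truncate it to $[-1,1]$.

Their sum satisfies (7). For small $\varepsilon$,
$$T\ge N2^{R-1}\ge\varepsilon^{-d}\exp\big(c\sqrt{\log(1/\varepsilon)}\big).\qquad∎$$
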